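\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{\bf An Elementary Proof of the Convergence of\\ Nadaraya--Watson Backfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backfitting estimates an additive model by repeatedly smoothing partial residuals. For two predictors and Nadaraya--Watson smoothers, a theorem of Xia (2009, \textit{Bernoulli}) says that the iteration converges if each observation gives positive weight to itself and to its neighbours. The published argument relies on the Perron--Frobenius theorem and leaves a gap in its last step. We give a short, complete proof that uses only products of matrices and their row sums. It needs the neighbour condition for just one predictor, and in just one direction.
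\end{abstract}

\noindent\textit{Key words:} additive model; backfitting; Doeblin's condition; kernel smoother.

\section{Introduction}

Additive models reduce a multivariate regression to univariate smoothing problems, and backfitting (Buja, Hastie and Tibshirani, 1989) is the classical way to fit them. Its convergence is well understood for penalized least squares smoothers; see also Ansley and Kohn (1994), and Ghosh, Hastie and Owen (2022) for rates in crossed random effects models. Kernel smoother matrices are usually not symmetric and fall outside that theory. Mammen, Linton and Nielsen (1999) restored a projection structure by changing the estimator. Here we keep the original estimator, for the model
\begin{equation}
Y=\alpha+m_1(U)+m_2(V)+\varepsilon, \label{model}
\end{equation}
with $E(\varepsilon\mid U,V)=0$ and $E\{m_1(U)\}=E\{m_2(V)\}=0$.

Opsomer and Ruppert (1997) obtained convergence for local polynomial smoothers by restricting the dependence between $U$ and $V$. Xia (2009) removed that restriction for Nadaraya--Watson smoothers by viewing each smoother as a Markov transition matrix. That argument invokes the regularity criterion for Markov chains and the Perron--Frobenius theorem, and then computes the eigenvalues of each centered smoother, writing out the case of distinct eigenvalues. It finally infers a bound on the spectral radius of a product from bounds on its factors, which is not valid in general (Remark \ref{gap} below).

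We prove the theorem without any spectral theory. Centering removes constants, so a constant can be subtracted from a column of a matrix without changing the centered matrix. After one such subtraction, the iteration is governed by a nonnegative matrix whose row sums are less than one.

The subtraction is the minorization idea of Doeblin (1938); compare the proof of Theorem 4.9 in Levin and Peres (2017) and the positive column condition in DeGroot (1974). In the present setting the subtracted part simply vanishes, so no stationary distribution is needed. The use of positive diagonals to preserve positive entries in a product is also standard; see, e.g., Lorenz (2007). The Markov viewpoint on the smoothers, and the observation that centered smoothers annihilate constants, are in Xia (2009). None of the cited results is used in the proofs.

\section{Main results}

Let $(Y_i,U_i,V_i)$, $i=1,\dots,n$, be observations from (\ref{model}), and put $\bY=(Y_1,\dots,Y_n)^\top$. Take a kernel $K\ge0$ with $K(0)>0$ and write $K_h(x)=K(x/h)/h$. For bandwidths $h_i,\hbar_i>0$, the two smoother matrices have entries
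$$
(\bS_1)_{ij}=\frac{K_{h_i}(U_i-U_j)}{\sum_{k}K_{h_i}(U_i-U_k)},\qquad
(\bS_2)_{ij}=\frac{K_{\hbar_i}(V_i-V_j)}{\sum_{k}K_{\hbar_i}(V_i-V_k)}.
$$
Both are nonnegative, with row sums one and positive diagonal. Let $\one$ be the vector of $n$ ones, let $\bC=\bI-\one\one^\top/n$ be the centering matrix, and set
$$
\bS_1^*=\bC\bS_1,\qquad \bS_2^*=\bC\bS_2,\qquad \bM=\bS_2^*\bS_1^*.
$$
The backfitting iteration, in the form stated by Xia (2009), is
\begin{equation}
\vm_1^{(t+1)}=\bS_1^*(\bY-\vm_2^{(t)}),\qquad
\vm_2^{(t+1)}=\bS_2^*(\bY-\vm_1^{(t)}). \label{iter}
\end{equation}
Its sequential version uses $\vm_1^{(t+1)}$ in place of $\vm_1^{(t)}$ in the second update. The two versions have the same fixed points.

\begin{Theorem}\label{main}
Let $U_{[1]}\le\dots\le U_{[n]}$ be the ordered values of the first predictor, and let $h_{[i]}$ be the bandwidth used at $U_{[i]}$. Suppose that $K(0)>0$ and
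\begin{equation}
K_{h_{[i]}}(U_{[i]}-U_{[i-1]})>0,\qquad i=2,\dots,n. \label{cond}
\end{equation}
Then $\bI-\bM$ is invertible. For every $\bY$ and all starting values, both versions of (\ref{iter}) converge geometrically to the unique fixed point
\begin{equation}
\hat\vm_2=(\bI-\bM)^{-1}\bS_2^*(\bI-\bS_1^*)\bY,\qquad
\hat\vm_1=\bS_1^*(\bY-\hat\vm_2). \label{limit}
\end{equation}
\end{Theorem}

\begin{Remark}\rm
Theorem 1 of Xia (2009) assumes $K(0)>0$, condition (\ref{cond}), the corresponding condition for right-hand neighbours, and both neighbour conditions for $V$. It is therefore contained in Theorem \ref{main}. The large-sample corollary of that paper likewise needs assumptions on only one predictor.
\end{Remark}

\begin{Corollary}\label{large}
Let $K$ be positive on $(-1,1)$, and let the $U_i$ be independent draws from a density that is supported on a compact interval and bounded away from zero there. Use a common bandwidth $h_i=h$, where $h\to0$ and $nh/\log n\to\infty$. Then the conclusion of Theorem \ref{main} holds with probability tending to one, whatever the $V_i$ and $\hbar_i$ may be.
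\end{Corollary}

\begin{Remark}\label{gap}\rm
The last step in Xia (2009) deduces that $\bS_2^*\bS_1^*$ has spectral radius less than one because each factor does. This inference can fail even for centered regular transition matrices. Take
$$
\bA=\begin{pmatrix}0&1&0\\0&0&1\\ 1/2&0&1/2\end{pmatrix},\qquad
\bB=\begin{pmatrix}1/2&0&1/2\\1&0&0\\0&1&0\end{pmatrix}.
$$
Both have characteristic polynomial $(\lambda-1)(\lambda^2+\lambda/2+1/2)$, and $\bC\bA$ and $\bC\bB$ have spectral radius $1/\sqrt2$. Yet $(1,-1,0)\,\bC\bA\bC\bB=(1,-1,0)$. These matrices have zeros on the diagonal, so they do not contradict the theorem. They show that the positive diagonal must be brought to bear on the product itself.
\end{Remark}

The proof of Theorem \ref{main} also gives the exact condition for convergence. It is a connectivity condition familiar from consensus algorithms (see, e.g., Moreau, 2005).

\begin{Proposition}\label{sharp}
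Suppose that $K(0)>0$, and draw an arrow $i\to j$ whenever $(\bS_1+\bS_2)_{ij}>0$. The conclusion of Theorem \ref{main} holds if and only if some index can be reached from every index by following arrows.
\end{Proposition}

The geometric rate refers to a fixed sample and is not claimed to be uniform in $n$. Like the original theorem, these results concern two predictors and nonnegative weights. They do not settle the conjectures in Xia (2009) about more predictors or local polynomial smoothers.

\section{Proofs}

We use one identity. If a matrix $\bA$ has equal row sums, then $\bC\bA\one=\mathbf{0}$, and so
\begin{equation}
\bC\bA\bC=\bC\bA. \label{center}
\end{equation}
In particular, $(\bC\bA)^k=\bC\bA^k$ for all $k\ge1$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Number the observations so that $U_i=U_{[i]}$. The matrix $\bP=\bS_2\bS_1$ is nonnegative with row sums one, and $\bM=\bC\bP$ by (\ref{center}). Since $\bP_{ij}\ge(\bS_2)_{ii}(\bS_1)_{ij}$, the hypotheses give $\bP_{11}>0$ and $\bP_{i,i-1}>0$ for $i\ge2$. Hence the first column of $\bP^n$ is positive:
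$$
(\bP^n)_{i1}\ \ge\ \bP_{i,i-1}\cdots\bP_{21}\,(\bP_{11})^{n-i+1}>0,\qquad i=1,\dots,n.
$$

Let $\delta>0$ be the smallest entry of this column. Subtract $\delta$ from each entry of the column, and call the resulting matrix $\bR$. Then $\bR$ is nonnegative with row sums $1-\delta$, so all entries of $\bR^k$ lie in $[0,(1-\delta)^k]$. Because $\bC\one=\mathbf{0}$, we have $\bC\bP^n=\bC\bR$. By (\ref{center}),
$$
\bM^{nk}=(\bC\bP^n)^k=(\bC\bR)^k=\bC\bR^k .
$$
Multiplying by the fixed matrices $\bI,\bM,\dots,\bM^{n-1}$ shows that $\bM^t\to\mathbf{0}$ geometrically as $t\to\infty$.

Now $\bI-\bM$ is invertible, since $\vx=\bM\vx$ implies $\vx=\bM^t\vx\to\mathbf{0}$. Substituting the first fixed point equation into the second shows that (\ref{limit}) is the unique fixed point. The error $\ve^{(t)}=\vm_2^{(t)}-\hat\vm_2$ satisfies $\ve^{(t+2)}=\bM\ve^{(t)}$ under (\ref{iter}), and $\ve^{(t+1)}=\bM\ve^{(t)}$ in the sequential version. In either case it tends to zero geometrically, and so does $\vm_1^{(t+1)}-\hat\vm_1=-\bS_1^*\ve^{(t)}$. \hfill$\Box$

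\medskip
\noindent\textbf{Proof of Corollary \ref{large}.}
Let the interval have length $L$, let the density be at least $c>0$ on it, and take $n$ so large that $h\le L$. Divide the interval into $\lceil 3L/h\rceil\le4L/h$ equal cells. Their length lies between $h/4$ and $h/3$. If every cell contains an observation, consecutive order statistics differ by at most $2h/3$, and (\ref{cond}) holds. The probability that some cell is empty is at most
$$
(4L/h)\exp(-cnh/4),
$$
which tends to zero because $nh/\log n\to\infty$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{sharp}.}
Suppose that $r$ can be reached from every index. The entry $\bP_{ij}$ is at least $(\bS_2)_{ii}(\bS_1)_{ij}$ and at least $(\bS_2)_{ij}(\bS_1)_{jj}$, so it is positive whenever $i\to j$. A shortest path from any index to $r$ can be extended to length $n$ by repeating $r\to r$. Thus column $r$ of $\bP^n$ is positive, and the proof of Theorem \ref{main} applies with this column.

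Suppose instead that there is no such index. Let $D_j$ be the set of indices reachable from $j$, and choose $r$ with $|D_r|$ minimal. Every $j\in D_r$ then has $D_j=D_r$, and so reaches $r$. Some index $i$ does not reach $r$, and therefore $D_i\cap D_r=\emptyset$. Let $\vx$ be the indicator vector of $D_r$. No arrow leaves $D_r$ or $D_i$, so $\bP^k\vx$ equals one on $D_r$ and zero on $D_i$ for every $k\ge1$. Coordinates $r$ and $i$ of $\bM^k\vx=\bC\bP^k\vx$ thus always differ by one. Two runs whose starting values $\vm_2^{(0)}$ differ by $\vx$ have second components differing by $\bM^k\vx$ after $2k$ steps ($k$ steps in the sequential version). They cannot converge to a common limit. \hfill$\Box$

\section*{References}

\begin{description}

\item Ansley, C. F. and Kohn, R. (1994). Convergence of the backfitting algorithm for additive models. \textit{J. Austral. Math. Soc. Ser. A} \textbf{57} 316--329.

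\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). \textit{Ann. Statist.} \textbf{17} 453--555.

\item DeGroot, M. H. (1974). Reaching a consensus. \textit{J. Amer. Statist. Assoc.} \textbf{69} 118--121.

\item Doeblin, W. (1938). Expos\'e de la th\'eorie des cha\^{\i}nes simples constantes de Markoff \`a un nombre fini d'\'etats. \textit{Rev. Math. Union Interbalkan.} \textbf{2} 77--105.

\item Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. \textit{Ann. Statist.} \textbf{50} 560--583.

\item Levin, D. A. and Peres, Y. (2017). \textit{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, Providence.

\item Lorenz, J. (2007). Convergence of products of stochastic matrices with positive diagonals and the opinion dynamics background. arXiv:0708.3177.

\item Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \textit{Ann. Statist.} \textbf{27} 1443--1490.

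\item Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. \textit{IEEE Trans. Automat. Control} \textbf{50} 169--182.

\item Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. \textit{Ann. Statist.} \textbf{25} 186--211.

\item Xia, Y. (2009). A note on the backfitting estimation of additive models. \textit{Bernoulli} \textbf{15} 1148--1153. Comments on its proof refer to the text of arXiv:0903.3470.

\end{description}

\end{document}
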